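# DIMENSION-FREE STABILITY OF PRÉKOPA'S INEQUALITY FOR WELL-CONDITIONED DISTRIBUTIONS AND IMPLICATIONS FOR FIRST-ORDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal distributions, and more generally for log-concave densities whose potential has bounded condition number, we show that the deficit in Prékopa's midpoint inequality controls the squared probability of the symmetric difference of two Borel sets. The estimate does not depend on the dimension and has the optimal order at every probability level. A version holds for bounded Borel functions. The proof combines stochastic localization with the fixed-dimensional stability theorem of Figalli, van Hintum and Tiba. For these distributions, first-order dominance constraints induced by linear recourse are consequently uniformly convex at all levels. For linear objectives on polytopes, compact sets of levels with positive benchmark probability, and nonnegative recourse costs with nonzero dual vertices, we deduce error bounds, quadratic growth and Hölder stability of solutions, with data-dependent constants and no constraint qualification.

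**Key words.** Stochastic programming, stochastic dominance, Prékopa–Leindler inequality, stochastic localization, error bounds.

**AMS subject classifications.** 90C15, 90C31, 60E15, 52A40.

## 1. Introduction.

Stochastic dominance entered optimization as a constraint in [7]. Dominance constraints on the costs of two-stage programs were studied in [13], and the dependence of first-order models on the underlying distribution in [3, 6]. We take up the model of Claus and Schultz [3]. A decision $x$ from a nonempty polyhedron $X\subseteq\mathbb R^{m_1}$ incurs the cost

$$f(x,z)=c^\top x+\min\{q^\top y \mid Wy=z-Tx,\ y\in\mathbb R^{m_2}_+\},$$

where $z\in\mathbb R^s$ is random with distribution $\mu$. Throughout we assume:

**(A1)** $W(\mathbb R^{m_2}_+)=\mathbb R^s$.

**(A2)** $M_D:=\{u\in\mathbb R^s\mid W^\top u\le q\}\neq\emptyset$.

Then $M_D$ is a polytope. Let the rows of $D$ be its vertices $d_1,\dots,d_N$, and put $G:=DT-\mathbf 1c^\top$. By duality,

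$$Q_\eta(x):=\{z\mid f(x,z)\le\eta\}=\{z\mid Dz\le\eta\mathbf 1+Gx\}.$$

Let $\eta\mapsto p_\eta$ be the distribution function of a benchmark cost. The cost of $x$ dominates the benchmark to first order if $\mu[Q_\eta(x)]\ge p_\eta$ for all $\eta\in\mathbb R$. As in [3], we impose these inequalities on a set $A$ of levels:

$$\mathrm P_A(\mu)\qquad \min\{g(x)\mid x\in C_A(\mu)\},\qquad C_A(\mu):=\{x\in X\mid \mu[Q_\eta(x)]\ge p_\eta\ \ \forall\eta\in A\}.$$

Stability results for such problems rest on two hypotheses [3, 14].

The first is metric regularity. In [3] it is derived from a direction in $x$ that moves all facets of $Q_\eta(x)$ outward. The newsvendor cost $|z-x|$ has no such direction. For log-concave $\mu$ one can use a Slater point instead [23].

The second is quadratic growth of the objective, which is needed for Hölder continuity of solutions. It is assumed in [3, Theorem 4.2]. For a single chance constraint it is derived in [15] from a Slater point and a strong concavity hypothesis on the distribution function. Sufficient conditions for strong convexity are known for risk measures in the objective [4, 5], with constants that depend on the geometry of the recourse.

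We ask how much of this the distribution supplies by itself. For log-concave $\mu$, convexity of $C_A(\mu)$ comes from Prékopa's inequality [22], so the question concerns the deficit in that inequality. A dominance constraint involves small and large probabilities alike, and $N$ may be exponential in $s$. A useful answer should therefore hold at every level and depend on neither $s$ nor $N$.

Our main result, Theorem 3.3, gives such an answer. Let $\mu$ have density $e^{-V}$ with $H\preceq\nabla^2V\preceq\beta H$ for some positive definite matrix $H$. Then Borel sets with $B\supseteq\frac12(B_0+B_1)$ satisfy

$$\mu[B]\ \ge\ \sqrt{\mu[B_0]\,\mu[B_1]}\ \exp\left(\frac{\kappa_0}{\beta}\cdot\frac{\mu[B_0\triangle B_1]^2}{1-\mu[B_0\cap B_1]}\right), \tag{1.1}$$

where $\kappa_0>0$ is a universal constant. The sets need not be convex. The square, the dependence on the probability level and the factor $1/\beta$ are optimal up to the value of $\kappa_0$. The theorem also covers bounded functions. A weaker form holds for every strongly log-concave distribution, including normal distributions truncated to convex sets.

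Stability of the Brunn–Minkowski and Prékopa–Leindler inequalities in $L^1$ has been studied in [11, 12, 20]. Those estimates hold up to a translation, and their constants depend on the dimension. Dimension-free estimates are known for Gaussian isoperimetry [1], for the Shannon–Stam inequality [10], and for the Prékopa–Leindler inequality in a transport distance between moment measures [24]. A related infinitesimal question, stability of the Gaussian Brascamp–Lieb inequality on convex sets, is treated in [19]. We know of no earlier dimension-free bound of the form (1.1).

Section 2 decomposes $\mu$ into low-dimensional measures with the same condition number $\beta$. Section 3 applies the theorem of [11] in dimension three and deduces (1.1). Section 4 shows that, under the structural assumptions listed there, neither a constraint qualification nor a growth hypothesis is needed for Hölder stability of $\mathrm P_A(\mu)$. Unlike [3], we do not treat nonconvex supports.

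## 2. Reduction to a fixed number of dimensions.

**Definition 2.1.** For $\beta\ge1$, let $\mathcal P_\beta(\mathbb R^s)$ be the set of probability measures with a density $e^{-V}$, $V\in C^2(\mathbb R^s)$, such that $H\preceq\nabla^2V(z)\preceq\beta H$ for all $z$ and some positive definite matrix $H$.

The class $\mathcal P_1$ consists of the nondegenerate normal distributions. Each class is closed under products and under invertible affine maps. In proofs we may therefore take $H=I$.

We use the Brascamp–Lieb inequality [2]. If $Z$ has density $e^{-V}$ with $\nabla^2V\succeq\Sigma^{-1}\succ0$, then Lipschitz functions $\psi$ satisfy

$$\operatorname{Var}\psi(Z)\le\mathbb E\big[\nabla\psi(Z)^\top\Sigma\,\nabla\psi(Z)\big]. \tag{2.1}$$

Let $\Sigma=I$, let $\theta$ be a unit vector, and put $S=\theta^\top(Z-\mathbb EZ)$. Applying (2.1) to the exponential tilts of the density bounds the second derivative of $t\mapsto\log\mathbb Ee^{tS}$ by one. Hence

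$$\mathbb ES^2\le1,\qquad \mathbb Ee^{tS}\le e^{t^2/2}\quad\forall t\in\mathbb R. \tag{2.2}$$

**Theorem 2.2.** *Let $\mu\in\mathcal P_\beta(\mathbb R^s)$, $1\le k<s$ and $\epsilon>0$, and let $u_1,\dots,u_k:\mathbb R^s\to[0,1]$ be Borel functions. Then there is a random probability measure $\pi$ on $\mathbb R^s$ such that*

1. *$\mathbb E\,\pi[B]=\mu[B]$ for all Borel sets $B$,*
2. *$\pi$ is almost surely the image of a member of $\mathcal P_\beta(\mathbb R^k)$ under an injective affine map,*
3. *$\mathbb E\left|\int u_l\,d\pi-\int u_l\,d\mu\right|\le\epsilon$ for $l=1,\dots,k$.*

**Remark 1.** The construction adapts Eldan's stochastic localization [9]. Steering that process so as to preserve an integral is a known way to obtain log-concave needles, see [18]. Klartag [17] steers it to decompose the complex Gaussian measure into low-dimensional Gaussians. The description by noisy observations follows [8]. What matters here is that the pieces retain the two-sided bound of Definition 2.1. Example 1 shows that a lower bound on the curvature alone would not suffice.

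**Proof.** Take $H=I$. Property 1 implies $\mathbb E\int|u-\tilde u|\,d\pi=\int|u-\tilde u|\,d\mu$. By approximation in $L^1(\mu)$ we may thus assume that the $u_l$ are smooth, with values in $[0,1]$ and $\|\nabla u_l\|\le\lambda$ for some $\lambda$. Fix $h\in(0,\frac12]$ and $J\in\mathbb N$.

**Step 1:** *We observe $Z$ in directions that are uncorrelated with the given functions.*

Let $Z$ have distribution $\mu$, and let $\xi_1,\xi_2,\dots$ be standard normal, all independent. Put

$$Y_j=\sqrt h\,\theta_j^\top Z+\xi_j,$$

where the unit vector $\theta_j$ is a measurable function of $Y_1,\dots,Y_{j-1}$. By Bayes' formula, the conditional distribution $\mu_j$ of $Z$ given $Y_1,\dots,Y_j$ has density proportional to

$$\exp\Big(-V(z)-\tfrac12z^\top R_jz+\sqrt h\sum_{i\le j}Y_i\,\theta_i^\top z\Big),\qquad R_j:=h\sum_{i\le j}\theta_i\theta_i^\top. \tag{2.3}$$

Set $\Sigma_j:=(I+R_j)^{-1}$, and let $r_j$ be its $(k+1)$-st largest eigenvalue. Choose $\theta_{j+1}$ measurably in the span of $k+1$ leading eigenvectors of $\Sigma_j$, subject to the $k$ linear conditions

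$$\operatorname{Cov}_{\mu_j}\big(\theta_{j+1}^\top Z,\,u_l(Z)\big)=0,\qquad l=1,\dots,k. \tag{2.4}$$

**Step 2:** *We show that all but $k$ eigenvalues of $\Sigma_j$ become small.*

The Sherman–Morrison formula gives

$$\operatorname{tr}\Sigma_j-\operatorname{tr}\Sigma_{j+1}=\frac{h\|\Sigma_j\theta_{j+1}\|^2}{1+h\,\theta_{j+1}^\top\Sigma_j\theta_{j+1}}\ge\frac h2\,r_j^2 .$$

The matrices $\Sigma_j$ decrease, hence so do the numbers $r_j$. Since $\operatorname{tr}\Sigma_0=s$, summation yields

$$r_J^2\le\frac{2s}{Jh}. \tag{2.5}$$

**Step 3:** *We show that the prescribed integrals hardly move.*

Fix $u=u_l$. The sequence $m_j:=\int u\,d\mu_j$ is a martingale. Condition on $Y_1,\dots,Y_j$, and write $\mathbb E_j$ for integration with respect to $\mu_j$. Put

$$S:=\theta_{j+1}^\top(Z-\mathbb E_jZ),\qquad \bar u:=u(Z)-m_j,\qquad \mathcal L_y:=e^{\sqrt h\,Sy-hS^2/2}.$$

Let $\gamma$ be the standard normal density. The centered observation $\sqrt hS+\xi_{j+1}$ has density $\gamma(y)\,\mathbb E_j\mathcal L_y$. When it equals $y$, we have $m_{j+1}-m_j=\mathbb E_j[\bar u\mathcal L_y]/\mathbb E_j\mathcal L_y$. Jensen's inequality and (2.2) give $\mathbb E_j\mathcal L_y\ge e^{-h/2}$. The conditional second moment of the increment is therefore at most

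$$e^{h/2}\int\big(\mathbb E_j[\bar u\mathcal L_y]\big)^2\gamma(y)\,dy=e^{h/2}\,\mathbb E_j\big[\bar u\,\bar u'e^{hSS'}\big],$$

where $(\bar u',S')$ is an independent copy of $(\bar u,S)$.

We have $\mathbb E_j\bar u=0$, and $\mathbb E_j[\bar uS]=0$ by (2.4). So we may replace $e^{hSS'}$ by the nonnegative quantity $e^{hSS'}-1-hSS'$. Using $|\bar u|\le1$ and then (2.2) twice, with an independent standard normal $\xi$, we find

$$\mathbb E_j\big[\bar u\,\bar u'e^{hSS'}\big]\le\mathbb E_je^{hSS'}-1\le\mathbb E_je^{h^2S^2/2}-1=\mathbb E\,\mathbb E_je^{h\xi S}-1\le(1-h^2)^{-1/2}-1 .$$

For $h\le\frac12$, the last expression multiplied by $e^{h/2}$ is at most $h^2$. Martingale increments are orthogonal, so

$$\mathbb E(m_J-m_0)^2\le Jh^2. \tag{2.6}$$

**Step 4:** *We reveal the coordinates that are already almost determined.*

Write $z=(z',z'')$ in an orthonormal eigenbasis of $\Sigma_J$, where $z'\in\mathbb R^k$ corresponds to the $k$ largest eigenvalues. Then $R_J$ is block diagonal, with first block $R'$. Let $\pi$ be the conditional distribution of $Z$ given $Y_1,\dots,Y_J$ and $Z''$. Property 1 holds by construction.

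By (2.3), the Hessian of the potential of $\pi$ with respect to $z'$ lies between $I+R'$ and $\beta I+R'\preceq\beta(I+R')$. This is property 2.

For fixed observations, regard $\psi(z''):=\int u\,d\pi$ as a function of $z''$. The quadratic term in (2.3) does not couple $z'$ and $z''$. Thus, for a unit vector $e$ in the $z''$-space,

$$\partial_e\psi=\int\partial_eu\,d\pi-\operatorname{Cov}_\pi(u,\partial_eV).$$

The function $\partial_eV$ is $\beta$-Lipschitz, so (2.1) gives $|\partial_e\psi|\le\lambda+\beta$. Applied to $\mu_J$, (2.1) also gives $\operatorname{Cov}_{\mu_J}(Z)\preceq\Sigma_J$. Since $m_J=\mathbb E_J\psi(Z'')$, we obtain

$$\mathbb E_J\big(\psi(Z'')-m_J\big)^2\le(\lambda+\beta)^2\,s\,r_J. \tag{2.7}$$

Take $J=\lceil h^{-3/2}\rceil$. As $h\to0$, we have $Jh\to\infty$ and $Jh^2\to0$. Property 3 follows from (2.5)–(2.7) for small $h$. $\square$

## 3. Quadratic gain in Prékopa's inequality, uniformly in the dimension.

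The Prékopa–Leindler inequality [2, 22] states that nonnegative Borel functions on $\mathbb R^k$ with

$$w\Big(\frac{z_0+z_1}2\Big)\ge\sqrt{w_0(z_0)\,w_1(z_1)}\qquad\forall z_0,z_1 \tag{3.1}$$

satisfy $(\int w)^2\ge\int w_0\int w_1$. We need the following theorem of Figalli, van Hintum and Tiba, and only for $k\le3$ (see [11, Corollary 1.7] with $\lambda=\frac12$).

**Theorem 3.1.** *For every $k$ there is a constant $K_k$ with the following property. Let $w_0,w_1$ be probability densities on $\mathbb R^k$, and let $w$ satisfy (3.1) and $\int w=1+\delta<\infty$. Then there are a log-concave function $\ell$ and a vector $v$ with*

$$\|w_0-\ell\|_1+\|w_1(\cdot+v)-\ell\|_1\le K_k\sqrt\delta .$$

Call a triple $(u_0,u_1,u)$ of nonnegative Borel functions *admissible* if it satisfies (3.1) and $u_0,u_1\le1$. Write $a_i:=\int u_i\,d\mu$. If $a_0,a_1>0$, put

$$\Delta_\mu:=\max\{a_0,a_1\}\int\Big|\frac{u_0}{a_0}-\frac{u_1}{a_1}\Big|\,d\mu\ \le\ 2 .$$

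We first remove the translation from Theorem 3.1.

**Lemma 3.2.** *For every $k$ there is $\kappa_k>0$ such that, for all $\mu\in\mathcal P_\beta(\mathbb R^k)$ and all admissible triples with $a_0,a_1>0$,*

$$\int u\,d\mu\ge\sqrt{a_0a_1}\,\Big(1+\frac{\kappa_k}\beta\Delta_\mu^2\Big).$$

**Proof.** Take $H=I$ and assume $a_0\ge a_1$. Set

$$w_i:=u_ie^{-V}/a_i,\qquad w:=ue^{-V}/\sqrt{a_0a_1},\qquad \int w=1+\delta .$$

Strong convexity of $V$ gives

$$w\Big(\frac{z_0+z_1}2\Big)\ge\sqrt{w_0(z_0)w_1(z_1)}\;e^{\|z_0-z_1\|^2/8}. \tag{3.2}$$

In particular $\delta\ge0$. We must bound $\Delta_\mu=a_0\|w_0-w_1\|_1$ by a multiple of $\sqrt{\beta\delta}$. Since $\Delta_\mu\le2$, we may assume that $\delta\le1$ is small in terms of $k$. Let $\ell$ and $v$ be given by Theorem 3.1, so that

$$\|w_0(\cdot-v)-w_1\|_1\le K_k\sqrt\delta. \tag{3.3}$$

If $v=0$, we are done. Otherwise put $e:=v/\|v\|$.

**Step 1:** *We compare $w_0$ and $w_1$ on Lipschitz functions, using Maurey's tilting argument [21].*

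Let $Z_0,Z_1$ be independent with densities $w_0,w_1$. For a 1-Lipschitz function $\chi$ and $t\in\mathbb R$,

$$\tfrac18\|z_0-z_1\|^2\ge\tfrac t2\big(\chi(z_0)-\chi(z_1)\big)-\tfrac{t^2}2 .$$

By (3.2), the functions $w_0e^{t\chi}$, $w_1e^{-t\chi}$ and $e^{t^2/2}w$ satisfy (3.1). Hence

$$\mathbb Ee^{t(\chi(Z_0)-\chi(Z_1))}\le(1+\delta)^2e^{t^2}. \tag{3.4}$$

Jensen's inequality and optimization in $t$ yield

$$|\mathbb E\chi(Z_0)-\mathbb E\chi(Z_1)|\le\sqrt{8\delta}. \tag{3.5}$$

**Step 2:** *We show that $v$ is short.*

Inequality (3.4) with $\chi(z)=e^\top z$ and $t=\pm2$ gives $\mathbb P[|e^\top(Z_0-Z_1)|>4]\le8\exp(-4)<\frac12$. By independence, there is $\tau\in\mathbb R$ with $\mathbb P[|e^\top Z_0-\tau|\le4]\ge\frac12$. Now take

$$\chi(z):=\max\{-5,\min\{5,\,e^\top z-\tau\}\}.$$

The difference $\chi(z+v)-\chi(z)$ is nonnegative. It is at least $\min\{\|v\|,1\}$ when $|e^\top z-\tau|\le4$. From (3.3) and (3.5) we get

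$$\tfrac12\min\{\|v\|,1\}\le\mathbb E\chi(Z_0+v)-\mathbb E\chi(Z_0)\le(5K_k+\sqrt8)\sqrt\delta .$$

For small $\delta$ this means $\|v\|\le(10K_k+6)\sqrt\delta$.

**Step 3:** *We use the upper curvature bound to show that a short translation changes $w_0$ little.*

Put $\tilde\ell:=\min\{\ell,e^{-V}/a_0\}$. This function is log-concave. Since $w_0\le e^{-V}/a_0$, we have $\|w_0-\tilde\ell\|_1\le K_k\sqrt\delta$.

On each line parallel to $v$, the total variation of the unimodal function $\tilde\ell$ is at most $2\max e^{-V}/a_0$. On the same line, $\nabla^2V\preceq\beta I$ implies $\max e^{-V}\le\sqrt{\beta/2\pi}\int e^{-V}$. Integrating over these lines gives

$$\|\tilde\ell-\tilde\ell(\cdot-v)\|_1\le\sqrt\beta\,\|v\|/a_0 .$$

Together with (3.3), this yields $a_0\|w_0-w_1\|_1\le3K_k\sqrt\delta+\sqrt\beta\,\|v\|$. Step 2 completes the proof. $\square$

We now come to the main result.

**Theorem 3.3.** *There is a universal constant $\kappa_0>0$ such that the following statements hold for all $s\in\mathbb N$, $\beta\ge1$ and $\mu\in\mathcal P_\beta(\mathbb R^s)$.*

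1. *Every admissible triple with $a_0,a_1>0$ satisfies*
$$\int u\,d\mu\ge\sqrt{a_0a_1}\,\Big(1+\frac{\kappa_0}\beta\Delta_\mu^2\Big).$$
2. *Let $\tilde\mu$ be a probability measure whose density with respect to $\mu$ is log-concave and bounded by $\Lambda$. Then Borel sets with $B\supseteq\frac12(B_0+B_1)$ satisfy*
$$\tilde\mu[B]\ge\sqrt{\tilde\mu[B_0]\,\tilde\mu[B_1]}\,\Big(1+\frac{\kappa_0}{\beta\Lambda^2}\,\tilde\mu[B_0\triangle B_1]^2\Big).$$
3. *Borel sets with $B\supseteq\frac12(B_0+B_1)$ satisfy (1.1), where $0/0:=0$.*

**Proof.** We prove the first two statements with $\kappa_*:=\min\{1,\kappa_1,\kappa_2,\kappa_3\}$, and the third with $\kappa_0:=\kappa_*/16$. In the last two we may assume that $B_0$ and $B_1$ have positive measure.

**Step 1:** *The first statement involves only three integrals of $u_0$ and $u_1$, so it reduces to dimension three.*

For $s\le3$ it is Lemma 3.2. For $s>3$, apply Theorem 2.2 with $k=3$ and $\epsilon=1/n$ to the functions

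$$u_0,\qquad u_1,\qquad |a_1u_0-a_0u_1| .$$

Denote the resulting random measure by $\pi_n$, and put $a_{i,n}:=\int u_i\,d\pi_n$. Then $a_{i,n}\to a_i$ in probability. Moreover,

$$\Delta_{\pi_n}=\frac{\int|a_{1,n}u_0-a_{0,n}u_1|\,d\pi_n}{\min\{a_{0,n},a_{1,n}\}}\ \longrightarrow\ \frac{\int|a_1u_0-a_0u_1|\,d\mu}{\min\{a_0,a_1\}}=\Delta_\mu$$

in probability. Here we set $\Delta_{\pi_n}:=0$ if the denominator vanishes.

Admissibility is preserved under composition with an affine map. Hence Lemma 3.2 applies to $\pi_n$, and

$$\int u\,d\mu=\mathbb E\int u\,d\pi_n\ge\mathbb E\Big[\sqrt{a_{0,n}a_{1,n}}\,\Big(1+\frac{\kappa_*}\beta\Delta_{\pi_n}^2\Big)\Big].$$

Fatou's lemma gives the first statement.

**Step 2:** *We specialize to weighted indicator functions.*

Let $\ell$ be the density of $\tilde\mu$ with respect to $\mu$. The functions $u_i:=\mathbb 1_{B_i}\ell/\Lambda$ and $u:=\mathbb 1_B\ell/\Lambda$ form an admissible triple, and

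$$\Delta_\mu=\frac2\Lambda\Big(\max_i\tilde\mu[B_i]-\tilde\mu[B_0\cap B_1]\Big)\ge\frac{\tilde\mu[B_0\triangle B_1]}\Lambda .$$

This proves the second statement.

**Step 3:** *Since the constant is independent of the dimension, passing to products improves the estimate.*

Put

$$\iota:=\mu[B_0\cap B_1],\qquad \rho:=\mu[B_0\triangle B_1],\qquad \delta:=\log\frac{\mu[B]}{\sqrt{\mu[B_0]\mu[B_1]}}.$$

The case $\iota=1$ is trivial. Otherwise let $n:=\lceil1/(2(1-\iota))\rceil$. Bernoulli's inequality gives $\iota^{n-1}\ge\frac12$, so

$$\mu^{\otimes n}[B_0^n\triangle B_1^n]=\mu[B_0]^n+\mu[B_1]^n-2\iota^n\ge n\iota^{n-1}\rho\ge\frac{n\rho}2 .$$

Apply the second statement with $\Lambda=1$ to $\mu^{\otimes n}\in\mathcal P_\beta(\mathbb R^{ns})$ and the sets $B_0^n,B_1^n,B^n$. Since $\log(1+t)\ge t/2$ on $[0,1]$, we obtain $n\delta\ge\kappa_*n^2\rho^2/(8\beta)$. Hence

$$\delta\ge\frac{\kappa_*}{16\beta}\cdot\frac{\rho^2}{1-\iota}.\qquad\square$$

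**Example 1.** Inequality (1.1) has the right order at every probability level. Let $\mu$ be standard normal on $\mathbb R$. Take $B=[-m,m]$, $B_0=B-t$, $B_1=B+t$, and put $p:=\mu[B]$. As $t\downarrow0$,

$$\mu[B_i]=p-t^2m\gamma(m)+O(t^4),\qquad \rho=4t\gamma(m)+O(t^3).$$

In the notation of Step 3,

$$\frac{\delta(1-\iota)}{\rho^2}\longrightarrow\frac{m(1-p)}{16\,p\,\gamma(m)}\le\frac13. \tag{3.6}$$

For the last bound, use $m(1-p)\le2\gamma(m)$ if $p\ge\frac12$, and $p\ge2m\gamma(m)$ otherwise.

The factor $1/\beta$ is also needed. Choose an even potential with $1/\beta\le V''\le1$, equal to the lower bound on $[-1,1]$ and to the upper bound outside $[-2,2]$. For $B_0=[-1,0]$, $B_1=[0,1]$ and $B=[-\frac12,\frac12]$ we have $\delta\le1/(2\beta)$, while $\rho$ is bounded away from zero independently of $\beta$.

**Remark 2.** The second statement covers every strongly log-concave density. Indeed, suppose $V$ is lower semicontinuous, possibly with the value $+\infty$, and $V-\frac\alpha2\|\cdot\|^2$ is convex. Then $e^{-V}$ is a bounded log-concave multiple of the normal density with covariance $I/\alpha$ centered at the minimizer of $V$. The bound $\Lambda$ may depend on the dimension. For a normal distribution $\mu$ conditioned on a convex set $S$, we have $\beta=1$ and $\Lambda=1/\mu[S]$.

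**Remark 3.** Let $\Phi$ be the distribution function of any nondegenerate normal distribution on $\mathbb R^s$. Applying (1.1) to the sets $\{z\le b\pm th\}$ and letting $t\to0$ gives

$$-h^\top\nabla^2\log\Phi(b)\,h\ \ge\ 8\kappa_0\,\frac{\big(\sum_i|h_i|\,\partial_i\Phi(b)\big)^2}{1-\Phi(b)}\qquad\forall b,h\in\mathbb R^s .$$

This is an explicit form, for arbitrary correlations, of the strong log-concavity used in [15].

## 4. Implications.

We return to the dominance constraints. Write $P_\eta(x):=\mu[Q_\eta(x)]$ and

$$\rho_\eta(x,x'):=\mu[Q_\eta(x)\triangle Q_\eta(x')].$$

Thus $\rho_\eta(x,x')$ is the probability that exactly one of the two decisions costs more than $\eta$.

The midpoint $\bar x:=\frac12(x+x')$ satisfies $Q_\eta(\bar x)\supseteq\frac12(Q_\eta(x)+Q_\eta(x'))$. So if $\mu\in\mathcal P_\beta(\mathbb R^s)$ and both $x$ and $x'$ dominate the benchmark, then (1.1) gives

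$$P_\eta(\bar x)\ge p_\eta\exp\Big(\frac{\kappa_0}{2\beta}\cdot\frac{\rho_\eta(x,x')^2}{1-p_\eta}\Big)\qquad\text{for all }\eta\in\mathbb R\text{ with }p_\eta<1 .$$

In this sense the dominance constraint is uniformly convex at all levels simultaneously, with a modulus that involves none of the recourse data.

For the stability analysis we assume:

**(H1)** $d_i\neq0$ for $i=1,\dots,N$.

**(H2)** $\mu$ has a log-concave density, bounded by $\Lambda$, with respect to a member of $\mathcal P_\beta(\mathbb R^s)$.

**(H3)** $A$ is nonempty and compact, and $p_\eta\ge p_0>0$ for all $\eta\in A$.

With $\kappa:=\kappa_0/(\beta\Lambda^2)$, Theorem 3.3 yields

$$P_\eta(\bar x)\ge\sqrt{P_\eta(x)P_\eta(x')}\,\big(1+\kappa\rho_\eta(x,x')^2\big). \tag{4.1}$$

Each $d_i^\top z$ has a log-concave, hence bounded, density. Therefore $P_\eta(x)$ is Lipschitz in $(x,\eta)$, and

$$F_A(x):=\min_{\eta\in A}\big(P_\eta(x)-p_\eta\big)$$

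is Lipschitz in $x$. The minimum is attained because $p_\eta$ is upper semicontinuous. The proofs below use no other property of $p_\eta$ apart from (H3).

Perturbations $\sigma$ are arbitrary Borel probability measures, possibly discrete. We measure them by the discrepancy

$$\epsilon:=\sup_{x\in X,\ \eta\in A}\big|\mu[Q_\eta(x)]-\sigma[Q_\eta(x)]\big| .$$

**Theorem 4.1.** *Assume (H1)–(H3), let $g$ be convex, and let $\epsilon\le p_0/2$. Let $x_\mu$ and $x_\sigma$ solve $\mathrm P_A(\mu)$ and $\mathrm P_A(\sigma)$, and suppose they do not both minimize $g$ over $X$. Then there is a level $\eta\in A$ with $P_\eta(x_\mu)\le p_\eta+7\epsilon$ and*

$$\rho_\eta(x_\mu,x_\sigma)^2\le\frac{4\epsilon}{\kappa p_\eta}.$$

*If $\mu\in\mathcal P_\beta(\mathbb R^s)$, then at this level*

$$\rho_\eta(x_\mu,x_\sigma)^2\le\frac{8\beta}{\kappa_0}\cdot\frac{\epsilon\,(1-p_\eta+\epsilon)}{p_\eta}. \tag{4.2}$$

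**Proof.** Let $\bar x$ be the midpoint of $x_\mu$ and $x_\sigma$, and put $\bar g:=\max\{g(x_\mu),g(x_\sigma)\}$. By assumption there is $x_0\in X$ with $g(x_0)<\bar g$.

Suppose $F_A(\bar x)>\epsilon$. Then $(1-t)\bar x+tx_0$ is feasible for both problems when $t>0$ is small, and its objective value is less than $\bar g$. This is impossible, because $\bar g$ is the optimal value of one of them.

Hence $P_\eta(\bar x)\le p_\eta+\epsilon$ for some $\eta\in A$. Both $P_\eta(x_\mu)$ and $P_\eta(x_\sigma)$ are at least $p_\eta-\epsilon$. Now (4.1) gives

$$P_\eta(x_\mu)\le\frac{(p_\eta+\epsilon)^2}{p_\eta-\epsilon}\le p_\eta+7\epsilon,\qquad \kappa\rho_\eta(x_\mu,x_\sigma)^2\le\frac{2\epsilon}{p_\eta-\epsilon}\le\frac{4\epsilon}{p_\eta}.$$

For (4.2), use (1.1) instead of (4.1), together with $1-\mu[Q_\eta(x_\mu)\cap Q_\eta(x_\sigma)]\le2(1-p_\eta)+\epsilon$. $\square$

To pass to Euclidean distances we add two structural assumptions:

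**(H4)** $X$ is bounded and $g$ is linear.

**(H5)** Let $x\in X$ and $\eta\in A$ satisfy $P_\eta(x)>0$, and put $b:=\eta\mathbf 1+Gx$. Then for each $i$ there is $z\in\operatorname{int}\operatorname{supp}\mu$ with $d_i^\top z=b_i$ and $d_j^\top z<b_j$ for all $j\ne i$.

**Remark 4.** Under (H1), assumption (H5) holds whenever $q\ge0$ and $\operatorname{supp}\mu=\mathbb R^s$. In that case $0\in M_D$ is a convex combination of at least two vertices. Put $r:=\eta-c^\top x$. If $r\le0$, then $Q_\eta(x)$ lies in a hyperplane, so $P_\eta(x)>0$ forces $r>0$. Choose $t$ with $d_i^\top t>d_j^\top t$ for all $j\neq i$. Then $d_i^\top t>0$, and $z=Tx+rt/(d_i^\top t)$ has the required properties.

The next lemma is a two-sided version of the facet argument in [3].

**Lemma 4.2.** *Assume (H1)–(H5). There is $\alpha>0$ such that*

$$\rho_\eta(x,x')\ge\alpha\|G(x-x')\|_\infty$$

*for all $x,x'\in X$ and $\eta\in A$ with $P_\eta(x)\ge p_0$.*

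**Proof.** The pairs $(x,\eta)$ in question form a compact set. The density of $\mu$ is continuous and positive in the interior of its support. By (H5) and compactness, there is $r>0$ such that, for every such pair and every $i$, some ball $U_i$ of radius $r$ has the following properties:

- its center satisfies $d_i^\top z=b_i$;
- on $U_i$ the density is at least $r$;
- on $U_i$ we have $d_j^\top z\le b_j-r$ for all $j\ne i$.

Put $b':=\eta\mathbf 1+Gx'$ and $t:=\min\{r,\|b-b'\|_\infty\}$. If $b_i'\le b_i-t$ for some $i$, then

$$\{z\in U_i\mid b_i-t<d_i^\top z\le b_i\}\subseteq Q_\eta(x)\setminus Q_\eta(x').$$

Otherwise $b_j'>b_j-r$ for all $j$, and $b_i'\ge b_i+t$ for some $i$. Then

$$\{z\in U_i\mid b_i<d_i^\top z\le b_i+t\}\subseteq Q_\eta(x')\setminus Q_\eta(x).$$

In both cases the set on the left has probability at least a fixed positive multiple of $t$. Since $X$ is bounded, the claim follows. $\square$

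Let $\varphi(\sigma)$ and $\Psi(\sigma)$ be the optimal value and the solution set of $\mathrm P_A(\sigma)$. Define the constraint violation and the Slater margin by

$$v(x):=\max\{0,-F_A(x)\},\qquad \varsigma:=\max_{x\in X}F_A(x).$$

The case $\varsigma=0$ is allowed, and we read $0/0$ as $0$.

**Theorem 4.3.** *Assume (H1)–(H5) and $C_A(\mu)\ne\emptyset$. There is a constant $L$, depending on $\mu$, the recourse data, $X$, $g$, $A$ and $p_0$ but not otherwise on the benchmark, such that the following statements hold.*

1. *For all $x\in X$,*
$$\operatorname{dist}(x,C_A(\mu))\le L\,\frac{v(x)}{\sqrt{v(x)+\varsigma}} .$$
2. *For all $x\in X$,*
$$\operatorname{dist}(x,\Psi(\mu))^2\le L\big(v(x)+\max\{0,g(x)-\varphi(\mu)\}\big).$$
3. *For every $\sigma$ with $C_A(\sigma)\neq\emptyset$, the set $\Psi(\sigma)$ is nonempty, and*
$$\sup_{x\in\Psi(\sigma)}\operatorname{dist}(x,\Psi(\mu))\le L\sqrt\epsilon,\qquad |\varphi(\sigma)-\varphi(\mu)|\le L\,\frac{\epsilon}{\sqrt{\epsilon+\varsigma}} .$$

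**Proof.** The letter $K$ denotes constants with the same dependence as $L$. Let $Y=\{x\in X\mid g(x)\le\tau\}$ for some $\tau\in\mathbb R$. By Hoffman's theorem [16], for $x\in X$ and $y\in Y$ there is $y'\in Y$ with

$$Gy'=Gy,\qquad \|x-y'\|\le K\big(\|G(x-y)\|+\max\{0,g(x)-\tau\}\big), \tag{4.3}$$

where $K$ does not depend on $\tau$. The points $y$ and $y'$ determine the same sets $Q_\eta$.

**Step 1:** *We prove an error bound within $Y$, assuming that $Y$ meets $C_A(\mu)$.*

Let $y$ maximize $F_A$ over $Y$, with value $\varsigma_Y\ge0$. For $x\in Y$ and $v:=v(x)$, we claim

$$\operatorname{dist}(x,Y\cap C_A(\mu))\le K\,\frac{v}{\sqrt{v+\varsigma_Y}}. \tag{4.4}$$

Since $X$ is bounded and $v,\varsigma_Y\le1$, we may assume $0<v\le p_0/2$.

The midpoint $\bar x$ of $x$ and $y$ lies in $Y$. Hence $P_\eta(\bar x)\le p_\eta+\varsigma_Y$ at some level $\eta\in A$. At that level (4.1) gives

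$$\tfrac12\kappa p_0\,\rho_\eta(x,y)^2\le v+\varsigma_Y .$$

By Lemma 4.2 and (4.3), there is $y'\in Y$ with $F_A(y')=\varsigma_Y$ and $\|x-y'\|\le K\sqrt{v+\varsigma_Y}$.

Put $v':=2v/p_0$ and $t:=v'/(v'+\varsigma_Y)$. For every $\eta\in A$ we have $p_\eta+\varsigma_Y\le1$, and therefore

$$\log\frac{P_\eta(x)}{p_\eta}\ge-v',\qquad \log\frac{P_\eta(y')}{p_\eta}\ge\varsigma_Y .$$

Log-concavity of $P_\eta$ shows that $(1-t)x+ty'\in C_A(\mu)$. As $t\le Kv/(v+\varsigma_Y)$, this proves (4.4). Choosing $\tau$ so large that $Y=X$ gives the first statement.

**Step 2:** *We treat the objective as a further linear constraint.*

Take $\tau=\varphi(\mu)$, so that $Y\cap C_A(\mu)=\Psi(\mu)$. Given $x\in X$, Hoffman's theorem provides $y\in Y$ with $\|x-y\|\le K\max\{0,g(x)-\tau\}$. Lipschitz continuity of $F_A$ gives $v(y)\le v(x)+K\|x-y\|$. By (4.4), $\operatorname{dist}(y,\Psi(\mu))^2\le Kv(y)$. Since also $\|x-y\|^2\le K\|x-y\|$, the second statement follows.

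**Step 3:** *We compare the solution sets.*

The functions $x\mapsto\sigma[Q_\eta(x)]$ are upper semicontinuous [3, Lemma 2.4]. Hence $C_A(\sigma)$ is compact and $\Psi(\sigma)\neq\emptyset$. By boundedness of $X$ we may assume $\epsilon\le p_0/2$. Let $x_\sigma\in\Psi(\sigma)$ and $x_\mu\in\Psi(\mu)$. Then $v(x_\sigma)\le\epsilon$.

If $g(x_\sigma)\le\varphi(\mu)$, the second statement gives the required bound.

Otherwise $x_\sigma$ does not minimize $g$ over $X$. Theorem 4.1 and Lemma 4.2 then give $\|G(x_\sigma-x_\mu)\|\le K\sqrt\epsilon$. By (4.3) with $Y=X$, there is $y\in X$ with $Gy=Gx_\sigma$ and $\|y-x_\mu\|\le K\sqrt\epsilon$. This point lies in $C_A(\sigma)$, so

$$g(x_\sigma)\le g(y)\le\varphi(\mu)+K\sqrt\epsilon .$$

Apply (4.3) again, with $\tau=\varphi(\mu)$, $x=x_\sigma$ and $y=x_\mu$. It yields a point of $\Psi(\mu)$ within distance $K\sqrt\epsilon$ of $x_\sigma$.

**Step 4:** *We compare the optimal values.*

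Step 3 gives $|\varphi(\sigma)-\varphi(\mu)|\le K\sqrt\epsilon$, which suffices if $\varsigma\le2\epsilon$. Let $\varsigma>2\epsilon$. The first statement at $x_\sigma$ gives

$$\varphi(\mu)\le\varphi(\sigma)+K\epsilon/\sqrt{\epsilon+\varsigma}.$$

For the reverse estimate, apply the first statement at $x_\mu$ with $p_\eta+\epsilon$ in place of $p_\eta$. The margin is then $\varsigma-\epsilon$ and the violation is at most $\epsilon$. We obtain a point of $C_A(\sigma)$ within distance $K\epsilon/\sqrt\varsigma$ of $x_\mu$. $\square$

**Remark 5.** The second statement contains the quadratic growth assumed in [3, Theorem 4.2]. If $\varsigma>0$, applying the first statement to $p_\eta+l$ for small $|l|$ gives metric regularity with a modulus of order $\varsigma^{-1/2}$. Convexity alone gives the order $\varsigma^{-1}$. If $\varsigma=0$, metric regularity fails, because every uniform tightening of the constraints is infeasible. Hölder stability under feasible perturbations still holds.

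**Example 2.** The square roots above cannot be improved. Let $f(x,z)=|z-x|$ with $z$ standard normal, and take the benchmark $|z|$. Put $A=\{m\}$, $X=[-m,m]$ and $g(x)=x$, where $m>0$. Assumptions (H1)–(H5) hold, and $C_A(\mu)=\{0\}$.

Obtain $\sigma$ by moving mass $\epsilon$ from outside $[-2m,2m]$ to the origin. As $\epsilon\to0$,

$$x_\sigma\sim-\sqrt{\frac{\epsilon}{m\gamma(m)}},\qquad \rho_m(0,x_\sigma)^2\sim\frac{4\epsilon\gamma(m)}m\ge\frac34\cdot\frac{\epsilon(1-p_m)}{p_m},$$

where the last inequality is (3.6). Thus (4.2) has the optimal order at every probability level.

**Remark 6.** Suppose that $\mu$ has compact support and the benchmark takes finitely many values $a_1<\dots<a_k$, $k\ge2$, as in [3, Section 3]. The constraint at $a_k$ requires probability one. No growth is possible there. In particular, assumptions (L3\*) and (L4\*) of [3, Theorem 3.3] cannot both hold at that level.

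This constraint is, however, equivalent to the linear inequalities

$$\max_{z\in\operatorname{supp}\mu}d_i^\top z\le a_k+(Gx)_i,\qquad i=1,\dots,N,$$

and these can be included in $X$. Under (H1) and (H2), Theorem 4.1 with $A=\{a_1,\dots,a_{k-1}\}$ then applies to the full dominance constraint, for perturbations with the same support.
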